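# A Fourier Perspective on Separating Symmetric Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitely wide neural networks on probability measures form a hierarchy $\mathcal S_3\subset\mathcal S_2\subset\mathcal S_1$, according to how many layers are trained. Zweig and Bruna separated these classes quantitatively, using asymptotics of spherical harmonics and a lower bound of Bach. We derive both separations from one lemma, whose proof uses only integration by parts and Plancherel's theorem. The argument keeps the original target neurons, gives universal constants, allows any rotation-invariant base measure on test functions, and improves both rates.

## 1 Introduction

A permutation-invariant network can process sets of every size if it reads each set as a probability measure. Its neurons then have the form $\mu\mapsto\sigma(\langle\phi,\mu\rangle)$, where the test function $\phi$ is itself a shallow network. Freezing none, one or both of the hidden layers gives the classes $\mathcal S_1,\mathcal S_2,\mathcal S_3$ of Zweig and Bruna [ZB21]. Their main theorem exhibits single neurons in $\mathcal S_1$ and $\mathcal S_2$ that are expensive to approximate in the next class.

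In this work we trace both separations to one cause. After multiplication by a Gaussian, a neuron has a Fourier transform that decays along its weight direction at a rate independent of the dimension. A rotation-invariant random feature must share its energy among all directions, so in high dimension it decays much faster along any fixed one. A wave packet of high frequency therefore detects the neuron and nearly annihilates the random features.

**Summary of Contributions:** We give a self-contained proof of [ZB21, Theorem 4.1]. The original separation of $\mathcal S_1$ from $\mathcal S_2$ needs asymptotics for the harmonic coefficients of the squared ReLU and for the dimensions of the harmonic spaces, two tail sums, a constrained optimization, and variation norm bounds for low-degree harmonics. The original separation of $\mathcal S_2$ from $\mathcal S_3$ is a different argument, which quotes its central estimate from [Bac17, Appendix D.5]. We replace all of these by Lemma A.1, from which each separation follows by Cauchy–Schwarz.

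**Related Work.** The function classes and target neurons come from [ZB21], which builds on [Bac17]. We also retain one step of their proof: split an odd signed measure into two probability measures, and compare a network on the pair using the Lipschitz property of the ReLU.

Several works study the corresponding questions for ordinary shallow networks. Wu and Long [WL22] obtain $L_2$ lower bounds for single neurons through spherical harmonics. Domingo-Enrich and Mroueh [DM21] use a single Legendre harmonic to build two distributions that a neuron distinguishes far better than a kernel does. The neuron's discrepancy is expressed there as a ratio of Legendre integrals.

Our method is closest to the Fourier arguments of Barron [Bar93] and Yehudai and Shamir [YS19], which exploit the near-orthogonality of oscillations in different directions, and of Domingo-Enrich [Dom22], who separates network and kernel discriminators on $\mathbb R^d$ with a modulated Gaussian. Our use of Plancherel's theorem in polar coordinates is the classical smoothing estimate for the Radon transform [Nat01], applied to network upper bounds in [MSX24]. We combine these ideas with a shifted Fejér kernel, another classical device, to obtain uniform bounds with the required dependence on the dimension.

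**Roadmap:** Section 2 defines the function classes. Section 3 states the theorem and outlines the argument, and Appendix A contains the complete proof.

## 2 Preliminaries

### 2.1 Problem Setup

We work in the setting of [ZB21, Appendix A.4], with infinite width and spherical inputs. Let $d\ge1$ and $n=d+1$, and let $\kappa$ be the uniform probability measure on $\mathbb S^d\subset\mathbb R^n$. Write $\sigma(t)=t_+=\max(t,0)$ and $\langle\phi,\mu\rangle=\int\phi\,d\mu$. For a function $f$ of measures, $\|f\|_\infty$ is the supremum of $|f|$ over all probability measures on $\mathbb S^d$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants only.

### 2.2 Neural Functional Spaces

Test functions are shallow networks with the squared ReLU activation,

$$\phi(x)=\int_{\mathbb S^d}\sigma(\langle w,x\rangle)^2\,\eta(dw).$$

The norm $\gamma_1(\phi)$ is the infimum of $\|\eta\|_{\rm TV}$ over such representations. The norm $\gamma_2(\phi)$ is the infimum of $\|p\|_{L_2(\kappa)}$ over those with $\eta=p\kappa$. Let $\mathcal A_i=\{\phi:\gamma_i(\phi)\le1\}$. Networks on measures have the form

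$$f(\mu)=\int\sigma(\langle\phi,\mu\rangle)\,\chi(d\phi).$$

For $i=1,2$, the norm $\|f\|_{\mathcal S_i}$ is the infimum of $\|\chi\|_{\rm TV}$ over representations with $\chi$ a signed measure on $\mathcal A_i$. Given a probability measure $\tau$ on $\mathcal A_2$, the norm $\|f\|_{\mathcal S_3}$ is the infimum of $\|q\|_{L_2(\tau)}$ over representations with $\chi=q\tau$.

Since $\int\sigma(w_1)^4\,d\kappa\le\frac1{2n}\le\frac14$, Cauchy–Schwarz gives $|\phi|\le\frac12$ for $\phi\in\mathcal A_2$. Hence

$$\|f\|_\infty\le\tfrac12\|f\|_{\mathcal S_2}\le\tfrac12\|f\|_{\mathcal S_3}.\tag{1}$$

### 2.3 Isotropic Features

A random continuous function $\Phi$ on $\mathbb S^d$, or its law, is *isotropic* if $\Phi\circ Q$ has the same law as $\Phi$ for every orthogonal matrix $Q$. One example is $\sigma(\langle w,\cdot\rangle)^2$ with $w\sim\kappa$.

Every measure $\tau$ considered in [ZB21, Appendix A.4.3] is isotropic. Those measures choose an independent uniform direction in the harmonics of each degree, and $Q$ acts orthogonally on each of these spaces. This remark only matches our hypothesis to theirs, and harmonics play no part in the proof.

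## 3 Function Class Separation

### 3.1 Two single neurons

Define

$$h(x)=\tfrac12\sigma(x_1)^2-\tfrac12\sigma(-x_1)^2,\qquad g(x)=\int\sigma(\langle w,x\rangle)^2\,\sqrt n\,w_1\,\kappa(dw).$$

These formulas show that $h\in\mathcal A_1$ and, because $\int w_1^2\,d\kappa=1/n$, that $g\in\mathcal A_2$. By symmetry, the vector $\int\sigma(\langle w,x\rangle)^2w\,\kappa(dw)$ is parallel to $x$. Taking its inner product with $x$ and applying Jensen's inequality gives

$$g(x)=ax_1,\qquad a=\frac{\sqrt n}2\int|w_1|^3\,d\kappa\ge\frac1{2n}.\tag{2}$$

The targets are

$$f_1(\mu)=\sigma(\langle h,\mu\rangle),\qquad f_2(\mu)=\sigma(\langle g,\mu\rangle),$$

so $\|f_1\|_{\mathcal S_1}\le1$ and $\|f_2\|_{\mathcal S_2}\le1$. These are the neurons of [ZB21], except that $f_1$ does not need their normalizing factor $d^{-1}$.

**Theorem 3.1.** *Let $\tau$ be any isotropic probability measure on $\mathcal A_2$. For all $d\ge1$ and $\delta>0$,*

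$$\inf_{\|f\|_{\mathcal S_3}\le\delta}\|f-f_2\|_\infty\gtrsim\min\{d^{-1},\ d^{-2}\delta^{-5/d}\},\tag{3}$$

$$\inf_{\|f\|_{\mathcal S_2}\le\delta}\|f-f_1\|_\infty\gtrsim\big(d^{-11}-d^{-d/3}\delta\big)_+.\tag{4}$$

In [ZB21], the first bound is printed without the minimum, and the second with an absolute value in place of the positive part. Some such correction is necessary. The choice $f=0$ bounds both left sides, while the printed right sides diverge as $\delta\to0$ and $\delta\to\infty$ respectively. The minimum has no effect once $\delta\ge d^{-d/5}$, and the positive part is what the argument in [ZB21] yields.

For $d\ge6$ and $\delta\ge1$, our proof gives the stronger right sides $d^{-2}\delta^{-2/(d-3)}$ in (3) and $d^{-2}\delta^{-4/(d-5)}$ in (4).

### 3.2 Detecting a neuron with a wave packet

Given a function on the sphere, we extend it homogeneously with degree $\alpha$, multiply by a Gaussian, and average its Fourier transform over the frequencies $re_1$ with $\omega\le r\le3\omega$. For the neuron $\sigma(x_1)^\alpha$, the result has order $\omega^{-\alpha-1}$. For a bounded isotropic feature, it decays at least as fast as $\omega^{-n/2}$.

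We use $\alpha=2$ against the frozen first layer of $\mathcal S_2$, and $\alpha=1$ against the two frozen layers of $\mathcal S_3$. Averaging over a band of frequencies concentrates the test near the neuron's kink. This gains a factor $\omega$ over a single frequency, which we need for the prefactor $d^{-2}$ in (3).

## 4 Conclusion

Both steps of the hierarchy follow from the same comparison of Fourier decay along one line. For $d\ge5$, the only properties of the frozen features that we use are boundedness and isotropy, so no kernel has to be diagonalized. The proof also shows that $\mathcal S_2$ and $\mathcal S_3$ are already separated on sets with one element. As in [ZB21], the bounds are in the uniform norm, and we do not address separation under a natural distribution of input measures.

## Appendix A: Proof of Theorem 3.1

### A.1 The Wave Packet

We use the convention $\widehat F(\xi)=\int F(z)e^{-i\langle\xi,z\rangle}dz$, so that $\|\widehat F\|_2^2=(2\pi)^n\|F\|_2^2$ on $\mathbb R^n$. A signed measure is *odd* if the map $x\mapsto-x$ sends it to its negative.

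**Lemma A.1.** *Let $\alpha\in\{1,2\}$, suppose $k:=d-1-2\alpha\ge1$, and let $B\ge1$. There is a signed measure $\nu$ on $\mathbb S^d$ with $\|\nu\|_{\rm TV}=1$, odd if $\alpha=2$, such that*

$$s:=\int\sigma(x_1)^\alpha\,\nu(dx)\gtrsim d^{-\alpha}B^{-2\alpha/k}$$

*and, for every isotropic $\Phi$ with $|\Phi|\le1$,*

$$\big(\mathbb E\,\langle\Phi,\nu\rangle^2\big)^{1/2}\le s/B.$$

*Proof.* For $\omega>0$ to be chosen, let $T(r)=\omega^{-2}(\omega-|r-2\omega|)_+$. This is a probability density on $[\omega,3\omega]$ with $T\le1/\omega$, and

$$\widehat T(t)=e^{-2i\omega t}\Big(\frac{\sin(\omega t/2)}{\omega t/2}\Big)^2,\qquad\int_{\mathbb R}|\widehat T|=\frac{2\pi}\omega.$$

Let $\rho$ be the standard Gaussian density on $\mathbb R^n$. For a real continuous function $\psi$ on $\mathbb S^d$, set

$$F_\psi(z)=|z|^\alpha\,\psi(z/|z|)\,\rho(z),\qquad L\psi=\int\widehat{F_\psi}(re_1)\,T(r)\,dr=\int_{\mathbb R^n}F_\psi(z)\,\widehat T(z_1)\,dz.$$

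The last expression shows that $\langle\psi,\nu_0\rangle:=\operatorname{Re}(i^{\alpha+1}L\psi)$ defines a finite signed measure $\nu_0$. It is odd for $\alpha=2$, because $\operatorname{Re}(i^3\widehat T)$ is an odd function. We need three estimates.

*Total variation.* Given $z_1=t$, the Gaussian mean of $|z|^\alpha$ is at most $(t^2+d)^{\alpha/2}$ by Jensen's inequality. Thus

$$\|\nu_0\|_{\rm TV}\le\int_{\mathbb R}(t^2+d)^{\alpha/2}e^{-t^2/2}\,|\widehat T(t)|\,dt\lesssim d^{\alpha/2}\omega^{-1}.\tag{5}$$

*The neuron.* For $\psi(x)=\sigma(x_1)^\alpha$ we have $F_\psi(z)=\sigma(z_1)^\alpha\rho(z)$, so the other coordinates integrate out. Integrating by parts $\alpha+2$ times gives

$$\sqrt{2\pi}\,\widehat{F_\psi}(re_1)=\int_0^\infty t^\alpha e^{-t^2/2}e^{-irt}\,dt=\frac{\alpha!}{(ir)^{\alpha+1}}+O(r^{-\alpha-2}).$$

This formula does not involve $d$. So for all $\omega$ above a universal constant,

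$$s_0:=\int\sigma(x_1)^\alpha\,\nu_0(dx)\gtrsim\omega^{-\alpha-1}.\tag{6}$$

*Isotropic features.* By isotropy, $\mathbb E|\widehat{F_\Phi}(\xi)|^2=P(|\xi|)$ for some function $P$. Take expectations in Plancherel's identity, write both sides in polar coordinates, and use $|\Phi|\le1$. The area of the sphere and the powers of $2\pi$ cancel, leaving

$$\int_0^\infty P(r)\,r^{n-1}dr\le\int_0^\infty r^{2\alpha}e^{-r^2}r^{n-1}dr=\tfrac12\Gamma(\alpha+n/2).$$

Jensen's inequality for the density $T$ now gives

$$\mathbb E\,\langle\Phi,\nu_0\rangle^2\le\int P(r)T(r)\,dr\le\omega^{-n}\int_\omega^{3\omega}P(r)\,r^{n-1}dr\le\Gamma(\alpha+n/2)\,\omega^{-n}.\tag{7}$$

It remains to choose $\omega$. Note that $n-2\alpha-2=k$ and $\alpha+n/2\le k/2+5$. Since $\Gamma(t)\le t^{t-1}$ for $t\ge1$, we have $\Gamma(\alpha+n/2)\le(6k)^{k/2+4}$. Therefore (6) and (7) give, for a universal constant $C_0$,

$$\frac{\mathbb E\,\langle\Phi,\nu_0\rangle^2}{s_0^2}\le\Big(\frac{C_0\sqrt d}\omega\Big)^k.\tag{8}$$

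Take $\omega=C\sqrt d\,B^{2/k}$ with $C$ a large universal constant, and let $\nu=\nu_0/\|\nu_0\|_{\rm TV}$. Then (8) is at most $B^{-2}$, while (5) and (6) give $s\gtrsim(\sqrt d\,\omega)^{-\alpha}\gtrsim d^{-\alpha}B^{-2\alpha/k}$. ∎

### A.2 Separation of $\mathcal S_1$ and $\mathcal S_2$

**Theorem A.2.** *For $d\ge6$ and $\delta\ge1$,*

$$\inf_{\|f\|_{\mathcal S_2}\le\delta}\|f-f_1\|_\infty\gtrsim d^{-2}\delta^{-4/(d-5)}.\tag{9}$$

*Moreover, (4) holds for all $d\ge1$ and $\delta>0$.*

*Proof.* Take $\nu$ from Lemma A.1 with $\alpha=2$ and $B=4\delta$. Following [ZB21], consider the Jordan decomposition $2\nu=\mu^+-\mu^-$. Since $\nu$ is odd, $\mu^+$ and $\mu^-$ are reflections of each other, and so both are probability measures. Since $h$ is the odd part of $\sigma(x_1)^2$, we get $\langle h,\mu^\pm\rangle=\pm s$. Hence

$$f_1(\mu^+)-f_1(\mu^-)=s.$$

Apply the lemma to $\Phi=\sigma(\langle w,\cdot\rangle)^2$ with $w\sim\kappa$. By Cauchy–Schwarz, $|\langle\phi,\nu\rangle|\le s/B$ for every $\phi\in\mathcal A_2$. As $\sigma$ is 1-Lipschitz, $\|f\|_{\mathcal S_2}\le\delta$ implies

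$$|f(\mu^+)-f(\mu^-)|\le\delta\sup_{\phi\in\mathcal A_2}|\langle\phi,2\nu\rangle|\le\frac s2.$$

So $\|f-f_1\|_\infty\ge s/4$, which proves (9).

To deduce (4), suppose first that $d\ge34$. The right side of (4) vanishes unless $\delta\le d^{d/3}$. In that range, (9) applied with radius $d^{d/3}$ gives an error $\gtrsim d^{-2-4d/(3d-15)}\ge d^{-4}$, which suffices. If $d\le33$, evaluate at the point mass at $e_1$. By (1), the error is at least $\frac12(1-\delta)_+$, and this implies (4) because $d^{-d/3}\ge d^{-11}$. ∎

### A.3 Separation of $\mathcal S_2$ and $\mathcal S_3$

**Theorem A.3.** *Let $\tau$ be isotropic. Put $k=d-3$ if $d\ge5$, and $k=d$ if $d\le4$. For $\delta\ge1/(4n)$,*

$$\inf_{\|f\|_{\mathcal S_3}\le\delta}\|f-f_2\|_\infty\gtrsim d^{-2}(4n\delta)^{-2/k}.\tag{10}$$

*Moreover, (3) holds for all $d\ge1$ and $\delta>0$.*

*Proof.* Let $\Phi=\sigma\circ\phi$ with $\phi\sim\tau$. This feature is isotropic and bounded by 1. Take $\nu$ from Lemma A.1 with $\alpha=1$ and $B=4n\delta$, or from Section A.4 if $d\le4$. On a point mass $\delta_x$, a network $f$ with density $q$ and the target take the values

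$$f(\delta_x)=\mathbb E[q(\phi)\Phi(x)],\qquad f_2(\delta_x)=a\,\sigma(x_1).$$

Integrate their difference against $\nu$. If $\|f\|_{\mathcal S_3}\le\delta$, then Cauchy–Schwarz and (2) give

$$\|f-f_2\|_\infty\ge\int\big(f_2(\delta_x)-f(\delta_x)\big)\,\nu(dx)\ge as-\frac{\delta s}B\ge\frac s{4n}.$$

This proves (10). Since $2/k\le5/d$ and $(4n)^{5/d}\lesssim1$, it also proves (3) for $\delta\ge1/(4n)$. For smaller $\delta$, (1) and (2) give $\|f-f_2\|_\infty\ge a-\delta/2\gtrsim d^{-1}$. ∎

### A.4 Dimensions $d\le4$

Theorem A.3 in these four dimensions needs the conclusion of Lemma A.1 with $\alpha=1$ and $k=d$, for the particular feature $\Phi=\sigma\circ\phi$ with $\phi\sim\tau$. We keep the same $\nu_0$. Estimates (5) and (6) hold in every dimension, so we only have to sharpen (7).

Put $u=F_\phi$ and $F=F_\Phi=\sigma(u)$, and write $\Delta_vF(z)=F(z+v)-2F(z)+F(z-v)$. For $w\in\mathbb S^d$, the function $|z|^{-1}\sigma(\langle w,z\rangle)^2$ has gradient $O(1)$ and weak Hessian $O(1/|z|)$, which is locally integrable since $n\ge2$. Integrating over $w$ and multiplying by $\rho$, we obtain $\|\nabla u\|_\infty\lesssim1$ and $\|\nabla^2u\|_1\lesssim1$. Hence

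$$\|\Delta_vF\|_\infty\lesssim|v|,\qquad\|\Delta_vu\|_1\lesssim|v|^2.$$

Because $\sigma$ is convex and 1-Lipschitz, $\Delta_vF\ge-|\Delta_vu|$. Also $\int\Delta_vF=0$, so $\|\Delta_vF\|_1\le2\|\Delta_vu\|_1$. It follows that $\|\Delta_vF\|_2^2\lesssim|v|^3$.

Take $v=e_1/\omega$. The Fourier multiplier of $\Delta_v$ is $2\cos(\xi_1/\omega)-2$, which is bounded away from zero where $\omega\le|\xi|\le3\omega$ and $\xi_1\ge|\xi|/2$. Plancherel's theorem therefore gives

$$\int_\omega^{3\omega}P(r)\,r^{n-1}dr\lesssim\omega^{-3}.$$

Inserting this into (7) bounds the left side of (8) by $O(\omega^{-n-3+4})=O(\omega^{-d})$. This is (8) with $k=d$, and the proof of Lemma A.1 concludes as before. ∎
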